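# Genealogical Reconstruction on Shape Exchangeable Trees: Optimal Risk, Root Finding and a de Finetti Theorem

Claude

*Autonomous unpublished manuscript*

A random growing tree is shape exchangeable if all histories leading to the same unlabelled tree are equally likely. For every such tree, we determine up to universal constants the optimal mean squared error for dating the first $t\ge4$ vertices, with estimates capped at $t$. It is governed by the number of leaves and by the distance from the root to the centroid, and one explicit ordering attains it for all models and all $t$. Within the same class, we characterize when the root admits confidence sets of bounded size, and we classify all infinite growth processes.

## 1 Introduction

### 1.1 Overview and Motivation

Many trees, such as those traced by an epidemic or a rumour, grow one vertex at a time and are observed only at the end. One would like to know how much of the order of arrival survives in the final shape, and which features of the tree decide this.

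Existing risk bounds concern particular attachment rules. Briend et al. [4] analyse the Jordan ordering under uniform and preferential attachment. Counathe [8] gives bounds for individual vertices under affine attachment, and Bäumler et al. [2] obtain sharp tail bounds for two orderings under uniform attachment. Confidence sets for the root have likewise been studied model by model (see Bubeck et al. [6] and Addario-Berry et al. [1]).

All these models are *shape exchangeable* in the sense of Crane and Xu [9]. This class is very large, since the final shape may have any distribution. Algorithms for sampling histories are available for the whole class [7, 9], but Briend et al. point out that their global error was not known.

Our starting point is the pair of bounds in [8]. The lower bound exchanges two leaves, and the upper bound pays for the distance $D_n$ between the root and the centroid. We show that these two quantities determine the optimal risk throughout the class. Our results are as follows.

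1. **Optimal risk (Theorem 3.1).** Let $L_j$ be the number of leaves at time $j$. For every shape exchangeable tree of size $n$ and every $4\le t\le n$, the optimal mean squared error over the first $t$ vertices, with estimates capped at $t$, is within universal constant factors of
$$\mathbb E[\min(D_n,t)^2]+\sum_{j=2}^{t-1}\Big(1-\frac jt\Big)\mathbb E[L_j].$$
One explicit ordering attains this rate. In particular, the whole history can be recovered with average error $o(n)$ if and only if $\mathbb E[L_n]=o(n)$.

2. **Root finding (Theorem 4.1).** A shape exchangeable growth process admits bounded confidence sets for the root if and only if, almost surely, the tree eventually branches and the root eventually has two neighbours.

3. **Classification (Theorem 5.2).** Every shape exchangeable growth process is a unique mixture of explicit extreme processes. One of them is a growing path. The others explore a fixed tree carrying a unit mass, in which every ray has mass less than $1/2$.

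The class contains regimes absent from affine attachment. Every exponent strictly between $1/2$ and $1$ occurs for the optimal root mean squared error, in examples where the Jordan ordering has error of order $n$. Our risk is averaged and capped, so we do not sharpen the single-vertex estimates of [2, 8]. Nonlinear attachment rules are in general not shape exchangeable and are not covered.

The classification has close relatives. For trees growing from a known root inside a fixed ambient tree, representations by mass distributions appear in Evans et al. [10] and Grübel [12]; see also Brightwell and Luczak [5] for partial orders. Geldbach [11] classifies growth processes with a different backward rule, the removal of a uniform leaf. We borrow the backward martingale method of this literature and Kingman's notion of dust [13]. Here neither a root nor an ambient tree is given, and the unknown root is what produces the threshold $1/2$ and the exceptional path.

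### 1.2 Notations

A recursive tree on $[n]=\{1,\dots,n\}$ is a tree in which each $j\ge2$ has exactly one smaller neighbour. Its *shape* is its isomorphism class as an unrooted tree. A random recursive tree $T_n$ is *shape exchangeable* if $\mathbb P(T_n=\mathsf t)$ depends only on the shape of $\mathsf t$. Examples include the uniform, preferential and affine attachment models [9, Theorem 4], and every law proportional to a product of degree weights.

We write $T_j$ for the restriction of $T_n$ to $[j]$, and $L_j$ for its number of vertices of degree one. A *growth process* is an infinite sequence $T_1\subset T_2\subset\cdots$ of random recursive trees, with union $T_\infty$. It is shape exchangeable if each $T_n$ is.

The observed tree $T$ is $T_n$ with its labels permuted uniformly at random. The arrival time of a vertex $v$ is $\sigma(v)$, and $\tau=\sigma^{-1}$. The root is $\rho=\tau(1)$, and $S_j=\{v:\sigma(v)\le j\}$.

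An *ordering estimator* is a bijection $\hat\sigma$ from the vertices to $[n]$, computed from $T$ and independent randomness. Because of the random relabelling, this is equivalent to the label-invariant framework of [4, 8]. With $x\wedge y=\min(x,y)$, the risk at horizon $t$ is
$$R_t(\hat\sigma)=\frac1t\sum_{j=1}^t\mathbb E\Big[\big((\hat\sigma\circ\tau(j)\wedge t)-j\big)^2\Big],\qquad R_t^*=\inf_{\hat\sigma}R_t(\hat\sigma).$$
For $t=n$ the cap has no effect.

Graph distance is denoted by $d$. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

### 1.3 Ordering Procedures

For adjacent vertices $u\sim v$, let $m(u,v)$ be the proportion of vertices of $T$ that lie on the side of $v$ when the edge $uv$ is cut. The Jordan ordering $\hat\sigma_J$ sorts the vertices by increasing $\max_{v\sim u}m(u,v)$. A *centroid* is a vertex for which this maximum is at most $1/2$. There is either one centroid or two adjacent ones, and $D_n$ is the distance from $\rho$ to the nearest.

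Root $T$ at a centroid $c$, chosen at random if there are two. Let $h_u$ be the number of descendants of $u$, including $u$. Write $(c,v]$ for the path from $c$ to $v$ with $c$ removed. The *hook ordering* $\hat\sigma_H$ sorts the vertices by increasing value of
$$\boxed{\sum_{u\in(c,v]}\ln\Big(1+\frac1{h_u}\Big),}$$
breaking ties at random. It requires two traversals of the tree and one sort, and uses neither the model nor $t$.

A *history* of $T$ is a bijection from its vertices to $[n]$ for which all the sets $S_j$ are connected. The following fact reduces our questions to uniform histories of a fixed tree.

**Lemma 1.1** (Crane and Xu [9]). *If $T_n$ is shape exchangeable, then given $T$, the map $\sigma$ is a uniform history of $T$.*

*Proof.* The probability of a pair $(T,\sigma)$ is $1/n!$ times the probability of the recursive tree obtained by relabelling $T$ with $\sigma$. This is the same for all histories. □

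## 2 Combinatorics Preliminaries

In this section $T$ is a fixed tree with $n\ge2$ vertices, $\sigma$ is a uniform history, and $\pi(v)=\mathbb P(\rho=v)$.

Let $S$ be a subtree of size $j$. A history with $S_j=S$ consists of three free choices:

- a history of $S$;
- an allocation of the times $j+1,\dots,n$ to the components of $T\setminus S$, respecting their sizes;
- a history of each component, starting at its vertex adjacent to $S$.

Given $S_j=S$, these choices are therefore independent and uniform. We call this the *splitting property*. For $u\in S_j$ and a neighbour $v\notin S_j$, it gives
$$\mathbb P\big(\tau(j+1)=v\mid\tau(1),\dots,\tau(j)\big)=\frac{n\,m(u,v)}{n-j}.\tag{1}$$
Exchanging the first two vertices preserves the uniform law. Hence, as in Shah and Zaman [14],
$$\pi(u)\,m(u,v)=\pi(v)\,m(v,u).\tag{2}$$

We first locate the root. Fix a centroid $c$ and put $\theta=\pi(c)$ and $|v|=d(c,v)$. For $v\ne c$, let $v^-$ be its neighbour towards $c$ and let $m(v)=m(v^-,v)\le1/2$. Set $m(c)=1$. By (2),
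$$\pi(v)=\pi(v^-)\,\frac{m(v)}{1-m(v)}.\tag{3}$$
The set $\Gamma=\{v:m(v)>1/3\}$ is a path containing $c$, since $c$ has at most two children in $\Gamma$ and any other vertex has at most one.

**Lemma 2.1.** *For all integers $1\le k\le n/2$ and $x\ge1$:*

*(a) $\pi(v)\le\theta\,2^{-\lfloor\theta|v|/2\rfloor}$ for every $v$;*

*(b) $\mathbb E|\rho|^2\lesssim\theta^{-2}\lesssim n$;*

*(c) $\mathbb P(\rho\notin\Gamma)\le3\theta$ and $\mathbb E[d(\rho,\Gamma)^2]\le6$;*

*(d) $\mathbb P(S_k\not\subset\Gamma)\le4k^2\theta$;*

*(e) $\mathbb P(|\rho|>16xk^2)\le2\,\mathbb P(S_k\text{ is a path})+8\cdot2^{-x}$.*

*Proof.* (a) Along a path leaving $c$, the ratios in (3) are at most one and decrease. Thus $\pi(v)\le1/(|v|+1)$. With $r=\lfloor2/\theta\rfloor$, this gives $\pi(v)\le\theta/2$ when $|v|=r$. So the product of the first $r$ ratios is at most $1/2$, and so is the product of any $r$ later ones. Hence $\pi(v)\le\theta2^{-\lfloor|v|/r\rfloor}$.

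(b) We have $\pi(v)\le2m(v)\pi(v^-)$, and the values of $m$ on one level sum to at most one. For $i\ge1$, therefore,
$$\mathbb P(|\rho|=i)\le2\max_{|u|=i-1}\pi(u).\tag{4}$$
Summing over $i>xr$ yields
$$\mathbb P(|\rho|>2x/\theta)\le4\theta r\,2^{-x}\le8\cdot2^{-x},\tag{5}$$
so $\mathbb E|\rho|^2\lesssim\theta^{-2}$.

At level $i\ge1$ we have $m(v)\le\frac12-\frac{i-1}n$, so the ratio in (3) is at most $e^{-4(i-1)/n}$. Hence $\pi(v)\le\theta e^{-2|v|(|v|-1)/n}$, and summing (4) gives $1\lesssim\theta\sqrt n$.

(c) For $v\notin\Gamma$ we have $\pi(v)\le\frac32m(v)\pi(v^-)$. The subtrees hanging off $\Gamma$ are disjoint, so $\mathbb P(d(\rho,\Gamma)=1)\le3\theta/2$. The children of a vertex $u\notin\Gamma$ have total probability at most $\frac32m(u)\pi(u)\le\pi(u)/2$. Thus $\mathbb P(d(\rho,\Gamma)=i+1)\le\frac12\mathbb P(d(\rho,\Gamma)=i)$ for $i\ge1$, and both bounds follow.

(d) Suppose that $\rho\in\Gamma$ and that the first vertex $v$ outside $\Gamma$ arrives by time $k$. Then $\rho$ is one of at most $2k$ vertices of $\Gamma$ at distance less than $k$ from $v^-$. By (1), each of the $k-1$ steps adds $v$ with probability at most $2m(v)$. Summing over $v$ adjacent to $\Gamma$ gives at most $4k(k-1)\theta$. We add $3\theta$ for the event $\rho\notin\Gamma$.

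(e) If $\theta\le1/(8k^2)$, then $S_k$ is a path with probability at least $1/2$ by (d), and the bound is trivial. Otherwise use (5). □

We next fix the root. Write $\mathbb P_a$ for the law given $\rho=a$, and root $T$ at $a$. For $u\neq a$, let $\bar u$ be its parent, $B_u$ the set formed by $u$ and its descendants, and $h_u=|B_u|$.

Recall that the $l$-th smallest element of a uniform $h$-subset $A$ of $[N]$ has mean $l(N+1)/(h+1)$, and that
$$\operatorname{Var}(\min A)=\frac{h(N+1)(N-h)}{(h+1)^2(h+2)}.\tag{6}$$

**Lemma 2.2.** *Let $s_a(v)=\mathbb E_a[\sigma(v)]$. Under $\mathbb P_a$, the following hold.*

*(a) Given the arrival times of the strict ancestors of $u\ne a$, the set $\sigma(B_u)$ is a uniform $h_u$-subset of $\{\sigma(\bar u)+1,\dots,n\}$. The order within $B_u$ is an independent uniform history started at $u$.*

*(b) $s_a(v)=n+1-n\prod_{u\in(a,v]}\frac{h_u}{h_u+1}$.*

*(c) For $y\ge1$, at most $2y-1$ vertices satisfy $s_a(v)<y$.*

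*(d) Each of the events $\{\sigma(v)>s_a(v)-1\}$ and $\{\sigma(v)<s_a(v)+1\}$ has probability at least $1/4$.*

*Proof.* (a) For the children of $a$, this is the splitting property. Suppose it holds for $u$. Given also $\sigma(u)=\min\sigma(B_u)$, the rest of $\sigma(B_u)$ is a uniform subset of $\{\sigma(u)+1,\dots,n\}$. The splitting property in $B_u$ then gives the claim for the children of $u$.

(b) By (a), the conditional mean of $n+1-\sigma(u)$ is $\frac{h_u}{h_u+1}(n+1-\sigma(\bar u))$. Iterate along the path.

(c) The arrival times of any $k$ vertices have average at least $(k+1)/2$.

(d) Stanley [15] proved that, in any finite partial order, the number of linear extensions placing a given element at position $i$ is log-concave in $i$. Its support is an interval, so the tail $G(i)=\mathbb P_a(\sigma(v)\ge i)$ is log-concave too.

Put $k=\lfloor s_a(v)\rfloor$ and suppose that $G(k)<1/4$. Let $k-r$ be the largest integer at which $G\ge1/2$, so that $r\ge1$. Log-concavity gives $G(k+ir)\le2^{-i}/4$ for $i\ge0$, whence $\mathbb E_a(\sigma(v)-k)_+\le r/2$. On the other hand,
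$$\mathbb E_a(k-\sigma(v))_+\ge r\,\mathbb P_a(\sigma(v)\le k-r)>r/2.$$
This forces $s_a(v)<k$, a contradiction. The second event is treated by considering $-\sigma(v)$. □

By (b), the hook ordering sorts the vertices by $s_c$, their mean arrival time if the centroid were the root.

## 3 Optimal Risk

### 3.1 Context

**Theorem 3.1.** *For every shape exchangeable tree $T_n$ and every integer $4\le t\le n$,*
$$\boxed{R_t^*\asymp R_t(\hat\sigma_H)\asymp\mathbb E[(D_n\wedge t)^2]+\sum_{j=2}^{t-1}\Big(1-\frac jt\Big)\mathbb E[L_j].}$$

By Lemma 1.1, it suffices to prove this for a fixed tree with a uniform history and a fixed centroid $c$. Put $f(y)=(t-y)_+$, $X=f\circ\sigma$ and $\hat X=f\circ\hat\sigma$, so that
$$tR_t(\hat\sigma)=\mathbb E\sum_{v\in S_t}\big(\hat X(v)-X(v)\big)^2.$$
Since $L_j\ge2$,
$$W:=\sum_{j=2}^{t-1}(t-j)\,\mathbb E[L_j]\ge(t-1)(t-2)\ge\tfrac38t^2.\tag{7}$$
As $D_n\le|\rho|\le D_n+1$, our task is to compare $tR_t$ with $W+t\,\mathbb E[(|\rho|\wedge t)^2]$.

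Both bounds use a decomposition of the variance under $\mathbb P_a$. For $v\in B_u$ and $1\le i\le n-h_u+1$, define $g_{u,v}(i)$ as the mean of $X(v)$ when $u$ arrives at time $i$ and the rest of $B_u$ occupies a uniform subset of $\{i+1,\dots,n\}$, in the order of a uniform history started at $u$. By Lemma 2.2(a), $g_{u,v}(\sigma(u))$ is the conditional mean of $X(v)$ given the arrival times of $u$ and its ancestors. These means form a martingale along the path from $a$ to $v$. Orthogonality of its increments gives
$$\sum_v\operatorname{Var}_aX(v)=\sum_{u\ne a}\mathbb E_a[V_u],\qquad V_u:=\sum_{v\in B_u}\operatorname{Var}_a\big(g_{u,v}(\sigma(u))\mid\sigma(\bar u)\big).\tag{8}$$

When studying $V_u$, we condition on $\sigma(\bar u)$ and write $h=h_u$ and $N=n-\sigma(\bar u)$. Then $A=\sigma(B_u)-\sigma(\bar u)$ is a uniform $h$-subset of $[N]$. The vertex $u$ is a leaf at time $\sigma(\bar u)+x$ exactly when $|A\cap[x]|=1$, and
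$$\mathbb P(|A\cap[x]|=1)=x\,\kappa(x),\qquad\kappa(x):=\binom{N-x}{h-1}\Big/\binom Nh.\tag{9}$$

### 3.2 Upper Bound

We begin by bounding $V_u$ in terms of the time that $u$ spends as a leaf.

**Proposition 3.2.** *For every vertex $a$,*
$$\sum_v\operatorname{Var}_aX(v)\le2\sum_{j=2}^{t-1}(t-j)\,\mathbb E_a[L_j].$$

*Proof.* We first claim that
$$0\le g_{u,v}(i)-g_{u,v}(i+1)\le f(i)-f(i+1).\tag{10}$$
Encode a uniform $(h-1)$-subset of $\{i+1,\dots,n\}$ as a binary word and delete a uniformly chosen zero. The result encodes a uniform $(h-1)$-subset of $\{i+2,\dots,n\}$, and each element has increased by $0$ or $1$. This proves (10) for $i<t$. For $i\ge t$ all terms vanish.

Write variances and covariances using two independent copies of $\sigma(u)$. Then (10) gives $\operatorname{Var}g_{u,v}(\sigma(u))\le\operatorname{Cov}(X(u),X(v))$. With $s=t-\sigma(\bar u)$, summing over $v\in B_u$ yields
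$$V_u\le\operatorname{Cov}(X(u),Y),\qquad Y=\sum_{y\in A}(s-y)_+,\qquad X(u)=\sum_{x=1}^{s-1}\mathbb 1_{\{\min A\le x\}}.$$

Conditioning on $\min A>x$ can only increase the probability that a given $y>x$ belongs to $A$. Also $\frac hN\mathbb P(\min A>x)\le\kappa(x)$. Therefore
$$\begin{aligned}\operatorname{Cov}(\mathbb 1_{\{\min A\le x\}},Y)&=\mathbb P(\min A>x)\big(\mathbb E[Y]-\mathbb E[Y\mid\min A>x]\big)\\&\le\kappa(x)\sum_{y=1}^x(s-y)=\kappa(x)\,x\Big(s-\frac{x+1}2\Big).\end{aligned}$$
For every $1\le z<s$,
$$\sum_{x=1}^zx\Big(s-\frac{x+1}2\Big)=\frac{z(z+1)}6(3s-z-2)\le\frac{z(z+1)}3(3s-2z-1)=2\sum_{x=1}^zx(s-x).$$
Since $\kappa$ is nonnegative and nonincreasing, summation by parts and (9) give
$$V_u\le2\sum_{x=1}^{s-1}(s-x)\,x\kappa(x)=2\sum_{j<t}(t-j)\,\mathbb P_a\big(u\text{ is a leaf of }S_j\mid\sigma(\bar u)\big).$$
Insert this in (8). □

We now measure the effect of moving the root. Let $\xi_a=f\circ s_a$, and let $\|\cdot\|$ be the Euclidean norm on vectors indexed by the vertices.

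**Lemma 3.3.** *For every vertex $b$,*
$$\|\xi_b-\xi_c\|^2\le40\,t\,(|b|\wedge t)^2+10\,t^2\,d(b,\Gamma)^2.$$

*Proof.* Consider first one edge, with endpoints $b$ and $a=b^-$. Let $B$ be the side of $b$, of size $h\le n/2$. By Lemma 2.2(b),
$$0\le s_a-s_b\le\frac n{h+1}\ \text{ on }B,\qquad0\le s_b-s_a\le\frac n{n-h+1}\le2\ \text{ off }B.$$
Off $B$, only the vertices with $s_a<t$ contribute to $\|\xi_a-\xi_b\|^2$. By Lemma 2.2(c), their contribution is at most $8t$.

For $v\in B$, let $l(v)$ be its mean rank within $B$ under $\mathbb P_b$. The set $\sigma(B\setminus\{b\})$ is uniform in $\{2,\dots,n\}$ and independent of the order within $B$, so $s_b(v)=1+(l(v)-1)n/h$. By Lemma 2.2(c) applied to $B$, at most $1+2th/n$ vertices of $B$ have $s_b<t$. Thus
$$\|\xi_a-\xi_b\|^2\le8t+\Big(1+\frac{2th}n\Big)\Big(t\wedge\frac nh\Big)^2.$$
This is always at most $5t^2$. If $b\in\Gamma$, then $n/h<3$ and it is at most $20t$.

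The triangle inequality along the path from $c$ now gives
$$\|\xi_b-\xi_c\|\le\sqrt{20t}\,|b|+\sqrt5\,t\,d(b,\Gamma),$$
which proves the lemma when $|b|\le t$. Otherwise we use $\|\xi_b-\xi_c\|^2\le4t^3$, which holds because each vector has at most $2t$ nonzero entries, all in $[0,t]$. □

*Proof of the upper bound in Theorem 3.1.* By Lemma 2.2(d), each of the events $X(v)\ge f(s_a(v)+1)$ and $X(v)\le f(s_a(v)-1)$ has $\mathbb P_a$-probability at least $1/4$. Chebyshev's inequality gives
$$|\mathbb E_aX(v)-\xi_a(v)|\le2\sqrt{\operatorname{Var}_aX(v)}+\mathbb 1_{\{s_a(v)<t+1\}}.$$
Together with Proposition 3.2 and Lemma 2.2(c), this implies $\mathbb E\|X-\xi_\rho\|^2\le18W+4(t+1)$. Lemma 3.3, Lemma 2.1(c) and (7) then yield
$$\mathbb E\|X-\xi_c\|^2\lesssim W+t\,\mathbb E[(|\rho|\wedge t)^2].\tag{11}$$

For the hook ordering, $\hat X$ is a rearrangement of $X$ that is ordered in the same way as $\xi_c$. By the rearrangement inequality, $\|\hat X-\xi_c\|\le\|X-\xi_c\|$. Hence
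$$tR_t(\hat\sigma_H)\le\mathbb E\|\hat X-X\|^2\le4\,\mathbb E\|X-\xi_c\|^2,$$
and (11) concludes. □

**Remark (history sampling).** If $\hat\sigma$ is an independent uniform history, then $\hat X$ also satisfies (11). The sampler of Crane and Xu [9] therefore has risk of the optimal order as well.

### 3.3 Lower Bound

Let $\hat\sigma$ be any ordering estimator. Since $T$ is fixed, $\hat\sigma$ is independent of $\sigma$. The next two propositions complete the proof of Theorem 3.1.

**Proposition 3.4.** *We have $tR_t(\hat\sigma)\ge W/48$. In particular, $R_t(\hat\sigma)\ge t/128$.*

*Proof.* We have $tR_t(\hat\sigma)\ge\mathbb E\sum_{v\in S_t}\operatorname{Var}(X(v)\mid S_t,\rho)$. By the splitting property, we may bound this sum by applying (8) to the tree $S_t$. We thus assume that $n=t$.

In this case $g_{u,v}$ is affine. If $l$ is the mean rank of $v$ within $B_u$, its slope has absolute value $1-(l-1)/h$. These values sum to $(h+1)/2$ over $B_u$, so their squares sum to at least $(h+1)^2/(4h)$. By (6),
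$$V_u\ge\frac{(N+1)(N-h)}{4(h+2)}.$$
On the other hand, the identity $\sum_xx\binom{N-x}h=\binom{N+1}{h+2}$ gives
$$\sum_{x=1}^Nx\kappa(x)\,(N-x-h+1)=\frac{h(N+1)(N-h)}{(h+1)(h+2)}\le4V_u.$$
By (8) and (9), it follows that
$$\sum_v\operatorname{Var}_aX(v)\ge\frac14\sum_{j=2}^{t}\mathbb E_a\sum_{\substack{u\ne a\\u\text{ leaf of }S_j}}\big(t-j-(h_u-1)\big).$$

The strict descendants of these leaves form disjoint sets of vertices that have not arrived by time $j$. So every term is nonnegative, and $\sum_u(h_u-1)\le t-j$. The inner sum is therefore at least
$$(t-j)\big(L_j-1-\mathbb 1_{\{a\text{ is a leaf of }S_j\}}\big).$$

Now average over the root. For $j\ge3$, the first two vertices cannot both be leaves of $S_j$. They are exchangeable, so the root is a leaf with probability at most $1/2$. Since $L_j-3/2\ge L_j/4$, we obtain
$$tR_t(\hat\sigma)\ge\frac1{16}\sum_{j=3}^{t-1}(t-j)\,\mathbb E[L_j].$$
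For $t\ge4$, the term $j=2$ of $W$ is at most twice the term $j=3$. This proves the first claim, and (7) gives the second. □

**Proposition 3.5.** *We have $R_t(\hat\sigma)\gtrsim\mathbb E[(|\rho|\wedge t)^2]$.*

*Proof.* We first show that centroids are stable. If $S,S'$ are subtrees of $T$ of size $j$, with centroids $z,z'$, then
$$|S\setminus S'|\ge\min\big(j/2,\ d(z,z')-1\big).\tag{12}$$
We may assume that $d(z,z')\ge2$. Let $C$ and $C'$ be the sides of $z$ when the first and the last edge, respectively, of the path from $z$ to $z'$ is cut. Then $|S\cap C|\ge j/2$ and $|S'\cap C'|\le j/2$. If $S'$ misses $C$, then (12) follows. Otherwise $S'$ contains the $d(z,z')-1$ interior vertices of the path, which lie in $C'\setminus C$. Then $|S'\cap C|\le j/2-d(z,z')+1$, and (12) follows again.

Let $\sigma'$ be a further independent uniform history, with root $\rho'$ and initial subtrees $S'_j$. Let $z_j,z'_j$ be centroids of $S_j,S'_j$, and put $\hat S_j=\{v:\hat\sigma(v)\le j\}$. The three sets $S_j,S_j',\hat S_j$ have the same size. For $t/2\le j<t$, (12) therefore gives
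$$d(\rho,\rho')\wedge\frac t4\le|S_j\setminus\hat S_j|+|S'_j\setminus\hat S_j|+d(\rho,z_j)+d(\rho',z'_j)+1.\tag{13}$$

By Lemma 2.1(b) applied to $S_j$, we have $\mathbb E[d(\rho,z_j)^2]\lesssim t$. Moreover,
$$\sum_{j<t}|S_j\setminus\hat S_j|=\sum_{v\in S_t}\big(X(v)-\hat X(v)\big)_+,$$
whose $L^2$ norm is at most $t\sqrt{R_t(\hat\sigma)}$ by Cauchy–Schwarz. The same bounds hold for $\sigma'$. Average (13) over the $\lfloor t/2\rfloor$ values of $j$ and take $L^2$ norms. With Proposition 3.4, this gives
$$\mathbb E[(d(\rho,\rho')\wedge t)^2]\lesssim R_t(\hat\sigma)+t\lesssim R_t(\hat\sigma).\tag{14}$$

If $\theta>1/16$, then $\mathbb E|\rho|^2\lesssim1$ and Proposition 3.4 suffices. Otherwise put $r=1/(8\theta)$. A ball of radius $r$ meets the path $\Gamma$ in at most $2r+1$ vertices. By Lemma 2.1(a) and (c),
$$\mathbb P(d(\rho,\rho')\le r)\le3\theta+(2r+1)\theta\le1/2.$$
So (14) gives $R_t(\hat\sigma)\gtrsim\theta^{-2}\wedge t^2$, and Lemma 2.1(b) concludes. □

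### 3.4 Consistent Reconstruction

**Corollary 3.6.** *(a) For every shape exchangeable tree with $n\ge4$ vertices,*
$$R_n^*\asymp\sum_{j=2}^{n-1}\Big(1-\frac jn\Big)\mathbb E[L_j].$$

*(b) For a sequence of shape exchangeable trees, there are estimators with $\sum_{j\le n}\mathbb E|\hat\sigma\circ\tau(j)-j|=o(n^2)$ if and only if $\mathbb E[L_n]=o(n)$. The hook ordering is then one of them.*

*(c) For a shape exchangeable growth process, $\sup_{n\ge t}R_t^*=o(t^2)$ as $t\to\infty$ if and only if $\mathbb E[L_t]=o(t)$ and $T_\infty$ almost surely has a vertex of degree at least three.*

*Proof.* Part (a) follows from Theorem 3.1, (7) and the bound $\mathbb E[D_n^2]\lesssim n$.

Since $L_j\le L_{j+1}\le L_j+1$, the sum in Theorem 3.1 is $\gtrsim\mathbb E[L_t]^3/t$ and at most $t\,\mathbb E[L_t]$. It is thus $o(t^2)$ exactly when $\mathbb E[L_t]=o(t)$. Errors divided by $n$ are bounded, so their convergence to zero in $L^1$ and in $L^2$ are equivalent. This gives (b).

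If the tree branches almost surely, then $(D_n)$ is tight by Lemma 2.1(e), so $\sup_n\mathbb E[(D_n\wedge t)^2]=o(t^2)$. Suppose instead that it stays a path with probability $p>0$. In a uniform history of a path with $n$ vertices, the position of the root is Binomial$(n-1,1/2)$. Hence $\liminf_n\mathbb P(D_n\ge t)\ge p$ for every $t$. This gives (c). □

## 4 Root Finding

Let $\mathcal E_n(K)$ be the smallest probability of missing the root with a set of at most $K$ vertices computed from $T$. A sequence of random trees *admits bounded confidence sets* if $\sup_n\mathcal E_n(K)\to0$ as $K\to\infty$. Define
$$p_k=\mathbb P(T_k\text{ is a path}),\qquad q_k=\mathbb P(\text{vertex }1\text{ is a leaf of }T_k).$$
Both are nonincreasing in $k\ge2$. They may depend on $n$ if the trees do not come from one growth process.

**Theorem 4.1.** *Let $T_n$ be shape exchangeable. For all integers $2\le k\le n/2$ and $K,x\ge1$,*
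$$\boxed{\mathcal E_n(33xk^3)\le2p_k+2q_k+8\cdot2^{-x},\qquad\mathcal E_n(K)\ge\max(p_k,q_k)-\frac K{\sqrt{k-1}}.}$$
*Hence a sequence of shape exchangeable trees admits bounded confidence sets if and only if $\lim_k\limsup_n(p_k+q_k)=0$. For a growth process, this means that almost surely $T_\infty$ has a vertex of degree at least three and vertex $1$ has degree at least two.*

*Proof.* For the upper bound, take the set
$$\{v:|v|\le16xk^2,\ m(v)\ge1/(2k)\}.$$
It has at most $2k$ vertices on each level, hence at most $33xk^3$ in all. Lemma 2.1(e) bounds the probability that the root violates the first condition.

Suppose that $\rho=v$ with $m(v)<1/(2k)$. The $nm(v)-1$ vertices separated from $c$ by $v$ receive a uniform subset of $\{2,\dots,n\}$. The expected number of them in $S_k$ is at most $km(v)\le1/2$, so $v$ is a leaf of $S_k$ with probability at least $1/2$. Therefore $\mathbb P(m(\rho)<1/(2k))\le2q_k$.

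For the lower bound, condition on $T$ and $S_k$. The root is then the first vertex of a uniform history of $S_k$. By (2), each leaf of $S_k$ has probability at most $1/(k-1)$. If $S_k$ is a path, the position of the root is Binomial$(k-1,1/2)$, and each vertex has probability at most $1/\sqrt{k-1}$. So for each of the two events defining $p_k$ and $q_k$, the probability that it occurs and that the chosen set contains the root is at most $K/\sqrt{k-1}$.

The criterion follows by letting $n$, and then $k$ and $x$, tend to infinity. □

## 5 Shape Exchangeable Growth Processes

### 5.1 Context

A *mass tree* $M$ is a nonempty finite or countable tree with numbers $m(u,v)\in(0,1)$, indexed by ordered pairs of neighbours, such that
$$m(u,v)+m(v,u)=1,\qquad\delta(u):=1-\sum_{v\sim u}m(u,v)\ge0.$$
We view $m(u,v)$ as the mass on the side of $v$, and $\delta(u)$ as the mass sitting at $u$. Indeed,
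$$m(u,v)=\delta(v)+\sum_{w\sim v,\,w\ne u}m(v,w).$$
Along a ray $v_0,v_1,\dots$, the numbers $m(v_i,v_{i+1})$ are therefore nonincreasing. Their limit is the *mass of the ray*. We call $M$ *balanced* if every ray has mass less than $1/2$.

Equation (2) defines a positive function $\pi$ on $M$, up to a constant factor.

**Lemma 5.1.** *The function $\pi$ is summable if and only if $M$ is balanced.*

*Proof.* Along a ray of mass at least $1/2$, $\pi$ is nondecreasing, hence not summable.

Conversely, let $M$ be balanced. Root it anywhere and define $m(v)$ and $\Gamma$ as in Section 2. Among any three vertices of $\Gamma$, one is an ancestor of another, so $\Gamma$ is a union of at most two paths from the root. Along an infinite one, the ratio in (3) has a limit smaller than one. Thus $\pi(\Gamma)<\infty$. As in Lemma 2.1(c), the vertices adjacent to $\Gamma$ have total weight at most $\frac32\pi(\Gamma)$, and each further layer weighs at most half the previous one. □

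For a balanced $M$, normalize $\pi$ by
$$\sum_u\pi(u)\big(1+\delta(u)\big)=1.\tag{15}$$
We define a growth process whose vertices are either vertices of $M$ or additional *sterile leaves*.

- **Start.** With probability $\pi(u)$, the first vertex is $u$. With probability $\pi(u)\delta(u)$, the first vertex is a sterile leaf and the second is $u$.
- **Step.** Let $S$ be the set of vertices of $M$ already present. For $u\in S$, a neighbour $v\notin S$ is added with probability $m(u,v)$, and a new sterile leaf is attached to $u$ with probability $\delta(u)$.

The step probabilities sum to $|S|-(|S|-1)=1$. Labelling the vertices by their arrival times gives a law $P_M$ on growth processes.

Let $P_{\rm line}$ be the law of the path that, from size two on, grows at either end with probability $1/2$. Set
$$\mathcal P=\{P_M:M\text{ balanced}\}\cup\{P_{\rm line}\}.$$
For a finite tree $T$, let $U_T$ be the law of the recursive trees produced by a uniform history of $T$. Convergence of such laws means convergence of the law of $T_k$ for each fixed $k$.

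**Theorem 5.2.** *A growth process is shape exchangeable if and only if it can be generated by drawing a random element $Q$ of $\mathcal P$ and then running a process of law $Q$. In that case the distribution of $Q$ is unique, and*
$$\boxed{U_{T_n}\longrightarrow Q\quad\text{almost surely}.}$$
*The extreme shape exchangeable laws are exactly the elements of $\mathcal P$, and non-isomorphic balanced mass trees give different laws.*

Since $U_{T_n}$ depends only on the shape of $T_n$, a single large snapshot determines $Q$ in the limit.

### 5.2 Limits of Finite Trees

**Proposition 5.3.** *Every element of $\mathcal P$ is shape exchangeable.*

*Proof.* Under $P_{\rm line}$, all recursive paths of a given size are equally likely.

Let $\mathsf t$ be a recursive tree on $[k]$, with $k\ge3$. A *placement* of $\mathsf t$ in $M$ declares some of its leaves sterile and embeds the remaining subtree injectively in $M$, preserving adjacency. For a sterile leaf $i$, let $u_i$ be the image of its neighbour. Choose a vertex $r$ of the image and orient the edges of the image away from $r$. The weight of the placement is
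$$\pi(r)\prod_{(u,v)}m(u,v)\prod_{i\text{ sterile}}\delta(u_i),\tag{16}$$
where the first product is over the oriented edges. By (2), it does not depend on $r$.

Taking for $r$ the first non-sterile vertex shows that (16) is the probability that the first $k$ vertices follow the placement. Thus $P_M(T_k=\mathsf t)$ is the total weight of all placements, which depends only on the shape of $\mathsf t$. □

**Proposition 5.4.** *Let $T^{(\ell)}$ be trees with sizes $n_\ell\to\infty$. A subsequence of $U_{T^{(\ell)}}$ converges to an element of $\mathcal P$.*

*Proof.* We use the notation of Section 2 with an index $\ell$, and pass to a subsequence along which $\theta_\ell\to\theta$.

If $\theta=0$, then by Lemma 2.1(d), $T_k$ is a path with probability tending to one. By the splitting property all recursive paths are equally likely, so the limit is $P_{\rm line}$. Assume from now on that $\theta>0$.

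*Construction of $M$.* Name the vertices by finite words of positive integers. The centroid is the empty word, and $vi$ is the child of $v$ with the $i$-th largest subtree. Set $m_\ell=\pi_\ell=0$ on unused words. Then
$$m_\ell(i_1\dots i_r)\le\frac1{i_1\cdots i_r}.\tag{17}$$
By diagonal extraction, we may assume that $m_\ell\to m$ pointwise.

Let $M$ consist of the words with $m(v)>0$, with $m(v^-,v)=m(v)$ and $m(v,v^-)=1-m(v)$. By Fatou's lemma, $\delta(v)=m(v)-\sum_im(vi)\ge0$, so $M$ is a mass tree. By (3), $\pi_\ell$ converges pointwise to a function $\pi$ that vanishes off $M$ and is a positive solution of (2) on $M$. Its sum is at most one, so $M$ is balanced.

*Normalization.* We check that $\pi$ satisfies (15). Classify the first edge of the history by its endpoint $v$ nearer to the centroid. By (1) and (2),
$$1=2\sum_v\pi_\ell(v)\,\frac{n_\ell m_\ell(v)-1}{n_\ell-1},\qquad\text{that is,}\qquad\sum_v\pi_\ell(v)m_\ell(v)=\frac{n_\ell+1}{2n_\ell}.$$
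We may pass to the limit in the last sum. On each level, its terms are at most $2m_\ell(v)^2$, which (17) bounds by a summable function. The total of level $r$ is at most $2^{-\lfloor\theta_\ell r/2\rfloor}$ by Lemma 2.1(a), and $\theta_\ell$ stays away from zero. Hence $2\sum_v\pi(v)m(v)=1$.

Summing (2) over the edges of $M$ gives
$$\sum_v\pi(v)(1-m(v))=\sum_v\pi(v)(m(v)-\delta(v)).$$
Therefore $\sum_v\pi(v)(1+\delta(v))=2\sum_v\pi(v)m(v)=1$.

*Convergence.* Fix $\mathsf t$ on $[k]$, with $k\ge3$, and finitely many placements of $\mathsf t$ in $M$. Let $R$ exceed every letter of every word they use. To each placement, associate the following event for the history of $T^{(\ell)}$: each non-sterile $i\le k$ is the prescribed word, and each sterile $i$ is a child of $u_i$ whose last letter exceeds $R$. These events are disjoint, and each implies $T_k=\mathsf t$.

We bound their probabilities step by step, using (1) and
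$$\lim_\ell\sum_{i>R}m_\ell(ui)=m(u)-\sum_{i\le R}m(ui)\ge\delta(u).$$

- A non-sterile start at $u$ has probability $\pi(u)+o(1)$.
- A sterile start followed by $u$ has probability at least $\pi(u)\delta(u)-o(1)$, by (2).
- A later non-sterile step from $u$ to $v$ has conditional probability $m(u,v)+o(1)$.
- A later sterile step at $u$ has conditional probability at least $\delta(u)-k/R-o(1)$. Indeed, at most $k$ eligible children have been used, each of mass at most $1/R$.

Let $\ell\to\infty$, then $R\to\infty$, and finally exhaust the placements. By (16),
$$\liminf_\ell U_{T^{(\ell)}}(T_k=\mathsf t)\ge P_M(T_k=\mathsf t).$$
These are probability distributions on the same finite set, so they converge. □

### 5.3 Representation

*Proof of Theorem 5.2.* Mixtures of elements of $\mathcal P$ are shape exchangeable by Proposition 5.3.

*Existence.* Consider a shape exchangeable process, and let $\mathcal G_n$ be the σ-field generated by the shapes of $T_n,T_{n+1},\dots$. Two recursive trees of the same shape have the same number of extensions with any prescribed finite sequence of shapes. Hence, given $\mathcal G_n$, the tree $T_n$ is uniform among the recursive trees of its shape. For $k\le n$, this reads
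$$\mathbb P(T_k=\mathsf t\mid\mathcal G_n)=U_{T_n}(T_k=\mathsf t).$$
By backward martingale convergence, $U_{T_n}$ converges almost surely to the conditional law $Q_\infty$ of the process given $\bigcap_n\mathcal G_n$. By Proposition 5.4, $Q_\infty\in\mathcal P$ almost surely. This is the required representation.

*Uniqueness.* Under $P_M$, every vertex of $M$ eventually appears, because it has a fixed positive chance at each step once a neighbour is present. A vertex of degree at most one in $M$ has $\delta>0$ and receives infinitely many sterile leaves. So the leaves of $T_\infty$ are exactly the sterile ones.

Once an edge $uv$ of $M$ is present, suppose that $s$ vertices of $M$ are present on the side of $v$. The next vertex falls on that side with probability $s-(s-1)-m(v,u)=m(u,v)$. By the law of large numbers, the proportion of $T_n$ on that side tends to $m(u,v)$.

Deleting the leaves of $T_\infty$ and recording these limits thus gives a mass tree $\hat M$, almost surely isomorphic to $M$. In particular, $P_M$ determines $M$ up to isomorphism. Moreover, $T_\infty$ has a vertex of degree at least three. Otherwise $M$ would be a two-way infinite path with $\delta=0$, and one of its rays would have mass at least $1/2$.

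Define $F=P_{\rm line}$ if all degrees in $T_\infty$ are at most two or if $\hat M$ is not a well-defined balanced mass tree. Otherwise define $F=P_{\hat M}$. This is a measurable function of the process, since it is built from limits and countable sums of the weights (16). Under any law in $\mathcal P$, $F$ almost surely equals that law.

Hence $Q=F$ almost surely in every representation. The distribution of $Q$ is therefore unique, and $Q=Q_\infty$ almost surely. Finally, uniqueness shows that a law is extreme exactly when its mixing distribution is a point mass. □

**Remark (the two obstructions to root finding).** Under $P_M$, vertex $1$ stays a leaf forever with probability $\sum_u\pi(u)\delta(u)$. By Theorem 4.1, a shape exchangeable process admits bounded confidence sets exactly when, almost surely, $Q=P_M$ for some $M$ with $\delta\equiv0$.

**Remark (intermediate rates).** Fix $0<\lambda<1$. In this remark, constants may depend on the model. Choose $1/2>w_1>w_2>\cdots$ with sum one and $w_i\asymp i^{-1/\lambda}$. Let $M$ consist of infinitely many rays joined at a centre, with outward mass $w_i$ on every edge of ray $i$. This mass tree is balanced and has $\delta\equiv0$.

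Once the centre is present, each step extends ray $i$ with probability $w_i$. The number of leaves is within two of the number of distinct rays drawn, so
$$\mathbb E[L_j]\asymp\sum_i\min(1,jw_i)\asymp j^\lambda.$$
Theorem 3.1 and Corollary 3.6(a) give
$$\boxed{R_n^*\asymp R_n(\hat\sigma_H)\asymp n^{1+\lambda}.}$$

For large $n$, the centre is the centroid and the two longest legs have lengths $(w_1+o(1))n$ and $(w_2+o(1))n$. The Jordan ordering places the first $(w_1-w_2-o(1))n$ vertices of the longest leg immediately after the centre. It gives rank $r+1$ to the one at depth $r$, whose arrival time is $r/w_1+o(n)$. Hence $R_n(\hat\sigma_J)\asymp n^2$, although the history can be recovered consistently.

**Remark (weighted increasing trees).** Theorems 3.1 and 4.1 do not require a growth process. They apply to any law on recursive trees of size $n$ that is proportional to a product of degree weights. These laws are the unrooted analogues of the varieties of Bergeron et al. [3]. Proposition 5.4 describes the possible limits of the early history given the shape, as $n\to\infty$.
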